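# A Third-Order Characterization of Stable Local Efficiency under a Rank Condition in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Sadeghi and Mirdehghan extended tilt stability to multiobjective optimization and proved that a tilt-stable minimizer of a weighted sum is a stable locally efficient point. The converse is false. We give a necessary and sufficient condition for stability at a locally strictly efficient point of an unconstrained problem with $p$ objectives of class $C^3$ whose Jacobian has rank $p-1$. The condition uses derivatives up to order three at that point and requires no convexity. It extends to $C^3$ constraints under nondegeneracy and strict complementarity. For Lipschitz objectives on an arbitrary feasible set, we also show that the weighted sum can be replaced by any nondecreasing scalarizing function with a locally Lipschitz gradient. In this form the theorem has a converse for unconstrained problems with two $C^3$ objectives, or with $C^2$ objectives whose Hessians are positive semidefinite. Finally, we construct two smooth problems with three objectives and the same Taylor series at a strictly efficient point, only one of which is stable.

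## 1 Introduction

Whether a solution survives small changes in the objective functions, and how far it moves, are basic questions in optimization [1]. For scalar problems, Poliquin and Rockafellar [2] formalized them through tilt stability. This property is equivalent to uniform quadratic growth [3], and it has pointbased second-order characterizations in nonlinear programming [4,5].

For several objectives, the differential theory of Pareto optima goes back to Smale [6] and Wan [7], who obtained second-order optimality conditions. The structure of the Pareto set of a generic smooth mapping is studied in [8,9], and its persistence under perturbation in [9]. For linear perturbations, condition numbers of convex problems are studied in [10], and points that remain efficient are studied in [11,12].

The closest work is that of Sadeghi and Mirdehghan [13], who introduced stable locally efficient points. Their main sufficient condition [13, Proposition 3.11] is tilt stability of a weighted sum, and they show that it is not necessary. Their verifiable characterizations concern objectives that are linear or have positive definite Hessians [13, Propositions 3.10, 3.14–3.16]. They propose nonlinear scalarization as a subject for further study.

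Our main result, Theorem 3.2, characterizes the stability of a locally strictly efficient point of an unconstrained $C^3$ problem under the classical rank condition of [6,7]. The objectives may be nonconvex, multipliers may vanish, and the second-order sufficient condition may fail. In contrast to the scalar case, third derivatives can decide the answer. We also extend the weighted sum theorem of [13] to nonlinear scalarizations (Theorem 3.1) and prove its converse in two smooth unconstrained classes (Theorem 3.3). For three objectives with no restriction on the rank, Theorem 3.4 shows that even the full Taylor series cannot decide stability.

*Organization of the article.* Section 2 collects definitions and known facts. Section 3 contains the results, with examples that test their assumptions. Section 4 gives concluding remarks.

## 2 Preliminaries

Vectors carry the Euclidean norm and matrices the operator norm; the choice of norms does not affect stability. We write $y\leqq y'$ if $y_i\le y_i'$ for all $i$, and $y<y'$ if all these inequalities are strict. The componentwise positive part of $y$ is $y_+$, the vector of ones is $\mathbf 1$, and $\Delta$ is the unit simplex of $\mathbb R^p$. The closed ball of radius $\delta$ about $\bar x$ is $D_\delta$, and $\delta_X$ is the indicator function of $X$.

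### 2.1 Some Facts from Variational Analysis

**Definition 2.1** ([2]) A point $\bar x$ is a *tilt-stable local minimizer* of $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ if $g(\bar x)$ is finite and, for some $\delta>0$, the mapping
$$M(v)=\operatorname*{argmin}_{x\in D_\delta}\{g(x)-\langle v,x\rangle\}$$
is single-valued and Lipschitz near $0$, with $M(0)=\bar x$.

The same then holds for every smaller $\delta$. The next lemma is [3, Corollary 3.2] for lower semicontinuous $g$. We include a direct proof.

**Lemma 2.1** *In this situation there is $\kappa>0$ such that, for all small $v$ and all $x\in D_\delta$,*
$$g(x)\ge g(M(v))+\langle v,x-M(v)\rangle+\kappa\|x-M(v)\|^2. \tag{1}$$

*Proof* Let $L$ be a Lipschitz constant of $M$. Put $m(v)=\max_{x\in D_\delta}\{\langle v,x\rangle-g(x)\}$ and $z=M(v)$. For small $u$ and $v$,
$$\langle v+u,x\rangle-g(x)\le m(v+u)\le m(v)+\langle u,M(v+u)\rangle\le m(v)+\langle u,z\rangle+L\|u\|^2 .$$
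Take $u=2\kappa(x-z)$, with $\kappa$ so small that $u$ lies in the permitted neighborhood and $4L\kappa\le1$. □

We also use Yuan's lemma [14]: if the maximum of two quadratic forms on $\mathbb R^n$ is nonnegative, then some convex combination of them is positive semidefinite. Subtracting $\epsilon\|\cdot\|^2$ from both forms gives the strict version: if the maximum is positive away from $0$, then some convex combination is positive definite.

### 2.2 Some Facts from Multiobjective Optimization

Consider the problem
$$\min_{x\in X}\ F(x)=(f_1(x),\dots,f_p(x)),$$
where $\bar x\in X\subseteq\mathbb R^n$ and $F$ is Lipschitz on $X$ near $\bar x$. A point $z$ of a set is *strictly efficient* on it if no other point $x$ of the set satisfies $F(x)\leqq F(z)$. It is *weakly efficient* if no point of the set satisfies $F(x)<F(z)$. The word "locally" refers to a neighborhood of $z$. For a $p\times n$ matrix $A$, let $S_\delta(A)$ be the set of strictly efficient points of $x\mapsto F(x)-Ax$ on $X\cap D_\delta$.

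**Definition 2.2** ([13]) The point $\bar x$ is a *stable locally efficient point*, or briefly *stable*, if there are $\delta,\epsilon,\gamma,\gamma'>0$ such that the following hold for all matrices of norm less than $\epsilon$.

a) $\bar x\in S_\delta(0)$, and for each $A$ some $x\in S_\delta(A)$ satisfies $\|x-\bar x\|\le\gamma\|A\|$.

b) For all $A_1,A_2$ there are $x_k\in S_\delta(A_k)$ with $\|x_1-x_2\|\le\gamma\|A_1-A_2\|$.

c) Every pair as in b) satisfies $\|F(x_1)-F(x_2)\|\le\gamma'\|A_1-A_2\|$.

Condition c) is automatic when $F$ is Lipschitz on $X\cap D_\delta$.

**Definition 2.3** Let $\mathcal F(x,a)$ be a family with a finite-dimensional parameter $a$ and $\mathcal F(\cdot,0)=F$. A *Lipschitz branch* is a Lipschitz mapping $z$, defined near $a=0$, such that $z(0)=\bar x$ and $z(a)$ is strictly efficient for $\mathcal F(\cdot,a)$ on $X\cap D_\delta$. Here $\delta>0$ does not depend on $a$.

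If the *tilt family* $F(x)-Ax$ has a Lipschitz branch, then $\bar x$ is stable.

For $F$ of class $C^2$ and $\nu\in\mathbb R^p$, put
$$f_\nu=\sum_i\nu_if_i,\qquad G=\nabla F(\bar x),\qquad H_\nu=\nabla^2f_\nu(\bar x),\qquad B(u,d)=D^2F(\bar x)[u,d],$$
$$\Lambda=\{\lambda\in\Delta:G^T\lambda=0\},\qquad K=\{d:Gd\leqq0\},\qquad N=\ker G .$$
The following necessary condition is classical; see, for example, [7].

**Lemma 2.2** *Let $X=\mathbb R^n$, let $F$ be $C^2$, and let $\bar x$ be locally weakly efficient. For each $d\in K$ there is $\lambda\in\Lambda$ with $\langle H_\lambda d,d\rangle\ge0$. In particular, $\Lambda\neq\emptyset$.*

*Proof* No $w$ satisfies $Gw+B(d,d)<0$, since otherwise all objectives would decrease along $\bar x+td+t^2w/2$ for small $t>0$. Separate the affine set $\{Gw+B(d,d):w\in\mathbb R^n\}$ from the open negative orthant. □

The second-order sufficient condition with a single multiplier is
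$$\text{there is }\lambda\in\Lambda\text{ with }\langle H_\lambda d,d\rangle>0\text{ for all }d\in K\setminus\{0\}. \tag{2}$$

## 3 Criteria for Stability in Multiobjective Optimization

In the proofs we take $\bar x=0$ and $F(0)=0$. A function $\psi:\mathbb R^p\to\mathbb R$ is called *admissible* if it has a locally Lipschitz gradient and $y\leqq y'$ implies $\psi(y)\le\psi(y')$. Linear $\psi$ in the following theorem gives [13, Proposition 3.11].

**Theorem 3.1** *Let $X$ be arbitrary and let $F$ be Lipschitz on $X$ near $\bar x$. If $\bar x$ is a tilt-stable local minimizer of $\psi\circ F+\delta_X$ for some admissible $\psi$, then the tilt family has a Lipschitz branch. In particular, $\bar x$ is stable.*

*Proof* Take $\delta$ so small that $F$ is Lipschitz on $X\cap D_\delta$, and let $M$ and $\kappa$ be as in Lemma 2.1. On a small closed ball $V$ about $0$, the mapping $\nu(v)=\nabla\psi(F(M(v)))$ is bounded and Lipschitz. For small $A$, the mapping $v\mapsto A^T\nu(v)$ therefore sends $V$ into itself and has Lipschitz constant at most $1/2$. Its fixed point $v(A)$ satisfies $v(0)=0$ and
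$$\|v(A_1)-v(A_2)\|\le2\sup_V\|\nu\|\,\|A_1-A_2\| .$$
Thus $z(A)=M(v(A))$ is Lipschitz and $z(0)=0$.

Write $z=z(A)$, and suppose that $x\in X\cap D_\delta$ satisfies $F(x)\leqq F(z)+A(x-z)$. Since $\psi$ is admissible and $v(A)=A^T\nabla\psi(F(z))$,
$$\psi(F(x))\le\psi\big(F(z)+A(x-z)\big)\le\psi(F(z))+\langle v(A),x-z\rangle+C\|A\|^2\|x-z\|^2,$$
with $C$ independent of $x$ and $A$. If $C\|A\|^2<\kappa$, comparison with (1) gives $x=z$. □

**Example 3.1** For $F(x)=(x,-x)$, no weighted sum is tilt-stable at $0$ [13, Example 3.2]. Theorem 3.1 applies with $\psi(y)=e^{y_1}+e^{y_2}$.

We next determine when such a $\psi$ exists for smooth unconstrained problems. Convexification by transforming the objectives appears in [15], and convexification by augmented Lagrangians under the strong second-order condition appears in [16]. We need only the weaker condition (2). The smoothing step below is the double envelope of Lasry and Lions [17].

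**Lemma 3.1** *Let $X=\mathbb R^n$ and let $F$ be $C^2$. Then (2) holds if and only if $\bar x$ is a tilt-stable local minimizer of $\psi\circ F$ for some admissible $\psi$.*

*Proof* ($\Leftarrow$) The vector $\nu=\nabla\psi(0)$ satisfies $\nu\geqq0$ and $G^T\nu=0$. For $d\in K$ and $t\downarrow0$ we have $F(td)\leqq\frac{t^2}2B(d,d)+o(t^2)$. Monotonicity of $\psi$ and (1) give $\langle H_\nu d,d\rangle\ge2\kappa\|d\|^2$. If $\nu\ne0$, normalize it to obtain (2). If $\nu=0$, then $K=\{0\}$, and $\Lambda\ne\emptyset$ by Theorem 3.1 and Lemma 2.2.

($\Rightarrow$) Write $H=H_\lambda$. By compactness of the unit sphere, there are $\alpha,\rho>0$ such that $q(d)=\frac12\langle Hd,d\rangle-\frac\alpha2\|d\|^2$ satisfies
$$q(d)+\tfrac\rho2\|(Gd)_+\|^2\ge\tfrac\alpha2\|d\|^2\qquad(d\in\mathbb R^n).$$
Define
$$\chi_0(y)=\sup_d\big\{-q(d)-\tfrac\rho2\|(Gd-y)_+\|^2\big\}.$$
This function is finite, because $\|(Gd-y)_+\|^2\ge\|(Gd)_+\|^2-2\|Gd\|\|y\|$. It is nondecreasing and positively homogeneous of degree two. Moreover,
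$$k(x,y):=q(x)+\chi_0(Gx+y)+\tfrac\rho2\|y\|^2=\sup_{d,\ s\geqq0}\big\{q(x)-q(x+d)+\tfrac\rho2\|y\|^2-\tfrac\rho2\|Gd+s-y\|^2\big\}$$
is a supremum of affine functions of $(x,y)$, and so is convex. In particular, $\chi_0+\rho\|\cdot\|^2$ is strongly convex, and its conjugate has a Lipschitz gradient. Hence
$$\chi(y):=\min_u\{\chi_0(u)+\rho\|u-y\|^2\}=\rho\|y\|^2-(\chi_0+\rho\|\cdot\|^2)^*(2\rho y)$$
has a Lipschitz gradient. It is also nondecreasing and positively homogeneous of degree two, so $\nabla\chi(0)=0$.

For fixed $y$, the function
$$x\mapsto q(x)+\chi(Gx+y)=\min_u\big\{k(x,u)+\rho\|u-y\|^2-\tfrac\rho2\|u\|^2\big\}$$
is a partial minimum of a convex function, and so is convex. Comparing its gradients at $0$ and $d$ gives
$$\langle Hd,d\rangle+\langle\nabla\chi(y+Gd)-\nabla\chi(y),Gd\rangle\ge\alpha\|d\|^2. \tag{3}$$
The function $\psi(y)=\langle\lambda,y\rangle+\chi(y)$ is admissible. For $g=\psi\circ F$ we have $\nabla g(0)=0$ and, as $(x,d)\to0$,
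$$\nabla g(x+d)-\nabla g(x)=Hd+G^T\big[\nabla\chi(F(x)+Gd)-\nabla\chi(F(x))\big]+o(\|d\|).$$
By (3), $\nabla g$ is strongly monotone near $0$. Thus $g$ is strongly convex there, and $0$ is tilt-stable. □

We now turn to necessary conditions.

**Lemma 3.2** *Let $X=\mathbb R^n$, let $F$ be $C^2$, and suppose that condition a) of Definition 2.2 holds. For every $d\in K\setminus\{0\}$ there is $\lambda\in\Lambda$ with $H_\lambda d\ne0$.*

*Proof* Let $\|d\|=1$. For small $t>0$ choose $z_t\in S_\delta(t\mathbf 1d^T)$ with $z_t=O(t)$. By Lemma 2.2 there is $\nu_t\in\Delta$ with $\nabla F(z_t)^T\nu_t=td$. Along a sequence $t\downarrow0$ we have $\nu_t\to\lambda\in\Lambda$ and $z_t/t\to\zeta$. Taking the inner product with $d$ gives
$$t=\langle\nu_t,Gd\rangle+t\langle H_\lambda\zeta,d\rangle+o(t).$$
The first term on the right is nonpositive, so $\langle\zeta,H_\lambda d\rangle\ge1$. □

To state the main result, suppose that $X=\mathbb R^n$, that $F$ is $C^3$, that $\bar x$ is locally strictly efficient, and that $\operatorname{rank}G=p-1$. Then $\Lambda$ consists of one point $\lambda$. By Lemma 2.2, $H:=H_\lambda$ is positive semidefinite on $N$. Hence
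$$N_0=\{d\in N:\langle Hd,d\rangle=0\}$$
is a subspace, and $Hd\perp N$ for $d\in N_0$. For each such $d$ there is therefore a unique $\beta(d)\perp\lambda$ with
$$Hd+G^T\beta(d)=0,$$
and $\beta$ is linear. Let
$$T=\{(\zeta,\mu)\in\mathbb R^n\times\mathbb R^p:H\zeta+G^T\mu=0\}$$
be the solution space of the linearized stationarity equation. For $(\zeta,\mu)\in T$, define a quadratic form on $N_0$ by
$$Q_{\zeta,\mu}(d)=D^3f_\lambda(\bar x)[\zeta,d,d]+\langle H_\mu d,d\rangle+2\langle H_{\beta(d)}\zeta,d\rangle .$$
Since $\langle Hd,d\rangle=\langle H\zeta,d\rangle=0$ for $d\in N_0$, this form is unchanged if a multiple of $\lambda$ is added to $\mu$ or to $\beta(d)$. Our conditions are the following.

**(C1)** $Hd\ne0$ for every $d\in K\setminus\{0\}$.

**(C2)** There is $(\zeta,\mu)\in T$ with $\mu\geqq0$ such that $Q_{\zeta,\mu}$ is positive definite on $N_0$.

The form depends linearly on $(\zeta,\mu)$, so (C2) is a semidefinite feasibility problem. It holds trivially if $N_0=\{0\}$. Neither condition changes if $\lambda$ is multiplied by a positive number.

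**Lemma 3.3** *Conditions (C1) and (C2) are invariant under $C^3$ changes of variables that fix $\bar x$.*

*Proof* This is clear for linear changes. Let $\Phi(0)=0$, $D\Phi(0)=I$ and $\Phi_2=D^2\Phi(0)$. Replacing $F$ by $F\circ\Phi$ leaves $G$ unchanged and adds $\langle G^T\nu,\Phi_2(\cdot,\cdot)\rangle$ to $H_\nu$. Thus $H$, $K$, $N_0$, $\beta$ and $T$ are unchanged. By the chain rule, $Q_{\zeta,\mu}(d)$ changes by
$$\langle H\zeta+G^T\mu,\Phi_2(d,d)\rangle+2\langle Hd+G^T\beta(d),\Phi_2(\zeta,d)\rangle=0 .\qquad\square$$

**Theorem 3.2** *Let $X=\mathbb R^n$, let $F$ be $C^3$ near a locally strictly efficient point $\bar x$, and let $\operatorname{rank}\nabla F(\bar x)=p-1$. The following statements are equivalent.*

*(i) The point $\bar x$ is a stable locally efficient point.*

*(ii) Condition a) of Definition 2.2 holds for some $\delta,\epsilon,\gamma>0$.*

*(iii) Conditions (C1) and (C2) hold.*

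*(iv) Every family $\mathcal F(x,a)$ that is $C^3$ in $(x,a)$ and satisfies $\mathcal F(\cdot,0)=F$ has a Lipschitz branch.*

*Proof* The implications (iv) $\Rightarrow$ (i) $\Rightarrow$ (ii) are immediate.

(ii) $\Rightarrow$ (iii). Lemma 3.2 gives (C1). In particular, $\beta(d)\ne0$ for $d\in N_0\setminus\{0\}$. Let $A_0$ be the matrix that equals $\beta$ on $N_0$ and vanishes on $N_0^\perp$. Then $A_0^T\lambda=0$.

For small $t>0$ choose $z_t\in S_\delta(tA_0)$ with $z_t=O(t)$, and put $G_t=\nabla F(z_t)-tA_0=G+O(t)$. There is $\nu_t\in\Delta$ with $G_t^T\nu_t=0$. Since the rank is lower semicontinuous, $G_t$ has rank exactly $p-1$, and $\nu_t$ is unique. By Lemma 2.2, the matrix $W_t=\nabla^2f_{\nu_t}(z_t)$ is positive semidefinite on $\ker G_t$.

We have $G^T(\nu_t-\lambda)=O(t)$, and $G^T$ is injective on $\mathbf 1^\perp$. Hence $\nu_t-\lambda=O(t)$. Along a sequence $t\downarrow0$, let $z_t/t\to\zeta$ and $(\nu_t-\lambda)/t\to\mu$. Then $\mu_i\ge0$ whenever $\lambda_i=0$, and
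$$G_t=G+t\big(B(\zeta,\cdot)-A_0\big)+o(t),\qquad W_t=H+t\big(D^3f_\lambda(0)[\zeta]+H_\mu\big)+o(t).$$
The first-order term of $G_t^T\nu_t=0$ gives $H\zeta+G^T\mu=A_0^T\lambda=0$. Thus $(\zeta,\mu)\in T$.

Fix $d\in N_0$, and let $d_t$ be its orthogonal projection onto $\ker G_t$. The nonzero singular values of $G_t$ are bounded away from zero, and $G_td=O(t)$. So $d_t-d=O(t)$, and along a subsequence $(d_t-d)/t\to e$. From $G_td_t=0$ we obtain $Ge=\beta(d)-B(\zeta,d)$. Therefore
$$\langle Hd,e\rangle=-\langle\beta(d),Ge\rangle=\langle H_{\beta(d)}\zeta,d\rangle-\|\beta(d)\|^2,$$
and
$$0\le\lim\frac{\langle W_td_t,d_t\rangle}{t}=D^3f_\lambda(0)[\zeta,d,d]+\langle H_\mu d,d\rangle+2\langle Hd,e\rangle=Q_{\zeta,\mu}(d)-2\|\beta(d)\|^2 .$$
Thus $Q_{\zeta,\mu}$ is positive definite on $N_0$. Adding a large multiple of $\lambda$ to $\mu$ makes $\mu\geqq0$ without changing the form. This proves (C2).

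(iii) $\Rightarrow$ (iv). We proceed in four steps.

*Step 1: coordinates.* Relabel the objectives and rescale $\lambda$ so that $\lambda_p=1$. A prime on a vector of $\mathbb R^p$ denotes its first $p-1$ components. The first $p-1$ rows of $G$ are independent and have common kernel $N$. Hence
$$y=(\mathcal F_1(x,a),\dots,\mathcal F_{p-1}(x,a)),\qquad w=\text{the orthogonal projection of }x\text{ onto }N$$
are local coordinates, of class $C^3$ jointly in $(x,a)$. In them the family has the form $(y,\theta(y,w,a))$ with $\theta$ of class $C^3$. By Lemma 3.3, we may work in these coordinates. With all derivatives of $\theta$ taken in $(y,w)$, we have
$$\nabla\theta(0)=(-\lambda',0),\qquad H=\nabla^2\theta(0),\qquad N=\{y=0\},\qquad H_\nu=\nu_pH .$$
Consequently,
$$(\zeta,\mu)\in T\iff H\zeta=(\mu_p\lambda'-\mu',0),\qquad Q_{\zeta,\mu}(d)=D^3\theta(0)[\zeta,d,d]\quad(d\in N_0). \tag{4}$$
Local efficiency of $0$ gives
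$$\theta(h,0)\ge0\quad\text{for all small }h=(\eta,\omega)\text{ with }\eta\leqq0. \tag{5}$$

*Step 2: choice of a direction.* The polyhedral cone $\{H\zeta+G^T\mu:\zeta\in\mathbb R^n,\ \mu\geqq0\}$ has polar $K\cap\ker H=\{0\}$, so it equals $\mathbb R^n$. This is a regularity condition of Robinson's type [18]. Since the cone contains $-G^T\mathbf 1$, some pair in $T$ has $\mu\geqq\mathbf 1$. Adding a small multiple of this pair to the pair in (C2), we may assume that $\mu>0$ in (C2).

The matrix $H$ is positive semidefinite on $N$, and its form vanishes there exactly on $N_0$. By compactness of the unit sphere of $N$, after adding a large multiple of $\lambda$ to $\mu$ we may also assume that
$$\widetilde Q(h):=D^3\theta(0)[\zeta,h,h]+\mu_p\langle Hh,h\rangle\quad\text{is positive definite on }N. \tag{6}$$

*Step 3: stationary points.* Let $\Pi$ be the projection $(y,w)\mapsto w$. By (C1), $H$ is injective on $N$. So $\Pi H:\mathbb R^n\to N$ is onto and has a linear right inverse $R$. By (4), $\Pi H\zeta=0$. Apply the implicit function theorem to
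$$\nabla_w\theta(s\zeta+R\xi,a)=0 .$$
It gives a $C^1$ solution $\xi(s,a)$ with $\xi(0,0)=0$ and $\partial_s\xi(0,0)=0$. Put $z(s,a)=s\zeta+R\xi(s,a)$.

*Step 4: strict efficiency on a fixed neighborhood.* Let $s>0$, $z=z(s,a)$ and $h=(\eta,\omega)$ with $\eta\leqq0$. Below, $o(1)$ denotes a quantity that tends to zero as $s+\|a\|/s+\|h\|\to0$. We have $z=s(\zeta+o(1))$ and $a=s\,o(1)$. By (4),
$$(1+s\mu_p)\nabla_y\theta(z,a)=-\lambda'-s\big(\mu'+o(1)\big).$$
By continuity of the third derivatives, uniformly for $\tau\in[0,1]$,
$$(1+s\mu_p)\nabla^2\theta(z+\tau h,a)=\nabla^2\theta(\tau h,0)+s\big(D^3\theta(0)[\zeta]+\mu_pH+o(1)\big).$$
Apply Taylor's formula with integral remainder to $\theta(\cdot,a)$ at $z$ and to $\theta(\cdot,0)$ at $0$. Since $\nabla_w\theta(z,a)=0$, the last two displays give
$$(1+s\mu_p)\big(\theta(z+h,a)-\theta(z,a)\big)=\theta(h,0)+s\Big[-\langle\mu',\eta\rangle+\tfrac12\widetilde Q(h)+o(1)\big(\|\eta\|+\|h\|^2\big)\Big]. \tag{7}$$
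As $\mu>0$ and $\eta\leqq0$, we have $-\langle\mu',\eta\rangle\ge c\|\eta\|$ for some $c>0$. By (6), after decreasing $c$,
$$\widetilde Q(h)\ge c\|\omega\|^2-C\|\eta\|\|h\|.$$
Hence there are $r,c_1>0$ such that the bracket in (7) is at least $c_1(\|\eta\|+\|\omega\|^2)$ whenever
$$0<s\le r,\qquad\|a\|\le rs,\qquad\|h\|\le r .$$
Decrease $r$ so that (5) also applies. Then $\theta(z+h,a)>\theta(z,a)$ for every such $h\ne0$ with $\eta\leqq0$. This says that $z(s,a)$ is strictly efficient on the ball of radius $r$ about it.

The mapping $a\mapsto z(\|a\|/r,a)$ is Lipschitz near $0$. At $a=0$ its value is $0$, which is locally strictly efficient by assumption. For all small $a$, the above balls contain the coordinate image of one fixed ball $D_\delta$. Returning to the original variables gives a Lipschitz branch. □

For $p=1$, the conditions reduce to positive definiteness of the Hessian, as in [2, Proposition 1.2]. For three objectives, the third-order term cannot be omitted, as the following form of the classical cusp shows.

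**Example 3.2** For $c\in\mathbb R$, let
$$F(y_1,y_2,w)=\big(y_1,\ y_2,\ -y_1-y_2+y_1w+c\,y_2w^2+w^4\big).$$
The origin is locally strictly efficient, and $G$ has rank two. With $\lambda$ scaled to $(1,1,1)$, the sets $K$, $N$ and $N_0$ all equal the $w$-axis. For $d=(0,0,1)$ we have $Hd=(1,0,0)$, so (C1) holds.

The vectors $\zeta$ occurring in $T$ are those with $\zeta_1=0$, and $Q_{\zeta,\mu}(d)=2c\zeta_2$. The sign condition on $\mu$ can always be met, because $\lambda>0$. Thus the origin is stable exactly when $c\ne0$, although the first and second derivatives there do not depend on $c$. Condition (2) fails for every $c$, so no weighted sum and no admissible scalarization detects these stable points.

Statement (iv) allows us to include constraints.

**Corollary 3.1** *Let*
$$X=\{x:c_j(x)\le0\ (j\le k),\ \ c_j(x)=0\ (k<j\le m)\},$$
*where $F$ and the $c_j$ are $C^3$ and all constraints are active at a locally strictly efficient point $\bar x$. Suppose that the linear relations among the vectors $\nabla f_i(\bar x)$ and $\nabla c_j(\bar x)$ are exactly the multiples of one relation*
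$$\sum_i\lambda_i\nabla f_i(\bar x)+\sum_j\sigma_j\nabla c_j(\bar x)=0,\qquad\lambda\in\Delta,\quad\sigma_j>0\ (j\le k).$$
*Let $\Phi$ be a $C^3$ local parametrization of the manifold $\mathcal M=\{c_1=\dots=c_m=0\}$ with $\Phi(0)=\bar x$. Then $\bar x$ is stable if and only if $F\circ\Phi$ satisfies (C1) and (C2) at $0$.*

*Proof* The constraint gradients are independent, and $\nabla(F\circ\Phi)(0)$ has rank $p-1$. By Lemma 3.3, we may take $\Phi$ to be the local inverse of the orthogonal projection of $\mathcal M$ onto its tangent space $E$.

Relabel so that $\lambda_p>0$. As local coordinates use the first $p-1$ components $y$ of $F(x)-Ax$, the values $c$ of the constraints, and complementary linear coordinates $w$. At $(x,A)=(0,0)$, the derivative of the last objective with respect to $c_j$ is $-\sigma_j/\lambda_p$. For $j\le k$ it remains negative nearby. Thus, for small $A$, each point $(y,c,w)\in X\setminus\mathcal M$ near $0$ is dominated by $(y,0,w)\in\mathcal M$. The latter point tends to $0$ as $(x,A)\to0$.

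If $0$ is stable, the points in condition a) therefore lie on $\mathcal M$ for small $A$. For matrices with rows in $E$ we have $A\Phi(\xi)=A\xi$. So $F\circ\Phi$ satisfies (ii) of Theorem 3.2.

Conversely, (C1) and (C2) give a Lipschitz branch for the family $F(\Phi(\xi))-A\Phi(\xi)$. By the domination just described, its image under $\Phi$ is strictly efficient on the intersection of $X$ with a smaller fixed ball. □

In two classes, Theorem 3.1 has a converse, with no assumption on the rank.

**Theorem 3.3** *Let $X=\mathbb R^n$, and suppose that one of the following holds.*

*(I) $F$ is $C^2$ and every $\nabla^2f_i(\bar x)$ is positive semidefinite.*

*(II) $F$ is $C^3$ and $p=2$.*

*Then the following statements are equivalent.*

*(i) The point $\bar x$ is stable.*

*(ii) Condition (2) holds.*

*(iii) The point $\bar x$ is a tilt-stable local minimizer of $\psi\circ F$ for some admissible $\psi$.*

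*(iv) The tilt family has a Lipschitz branch.*

*Proof* By Lemma 3.1 and Theorem 3.1, only (i) $\Rightarrow$ (ii) remains. Assume (i), so that $\Lambda\ne\emptyset$.

In case (I), choose $\lambda$ in the convex set $\Lambda$ with maximal support. Let $d\in K\setminus\{0\}$. By Lemma 3.2, $\nabla^2f_i(0)d\neq0$ for some $i$ with $\lambda_i>0$. Positive semidefiniteness gives
$$\langle H_\lambda d,d\rangle\ge\lambda_i\langle\nabla^2f_i(0)d,d\rangle>0 .$$

In case (II), $G$ has rank zero or one. Suppose first that $G=0$, and that some unit vector $d$ satisfies $B(d,d)\leqq0$. Choose $z_t\in S_\delta(t\mathbf 1d^T)$ with $z_t=O(t)$. Both perturbed objectives are at least $-Ct^2$ at $z_t$, for a constant $C>0$. At $(C+1)td$ they are at most $-(C+1)t^2+o(t^2)$. This contradicts the efficiency of $z_t$. Hence the maximum of the two Hessian forms is positive away from $0$. Since $\Lambda=\Delta$, Yuan's lemma gives (2).

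Now let $G$ have rank one, so that (C1) and (C2) hold by Theorem 3.2. Suppose that $0\ne d\in N_0$. By (C1), the mapping $(\zeta,\mu)\mapsto H\zeta+G^T\mu$ is onto. So $T$ has dimension two and is spanned by $(0,\lambda)$ and $(d,\beta(d))$.

In the coordinates of Step 1 of the proof of Theorem 3.2, formula (4) shows that every $Q_{\zeta,\mu}(d)$ is a multiple of $D^3\theta(0)[d,d,d]$. By (5), the function $t\mapsto\theta(td,0)$ has a local minimum at $0$. Its second derivative vanishes there, and hence so does its third. This contradicts (C2). Thus $H$ is positive definite on $N$.

If $\lambda>0$, then $K=N$ and (2) follows. Otherwise one gradient vanishes and $K$ is a half-space. Then $H$ is positive semidefinite by Lemma 2.2 and nonsingular by (C1). Again (2) holds. □

Case (I) includes all $C^2$ convex problems without constraints. It covers the classes of [13, Propositions 3.14–3.16] and also the semidefinite Hessians that those results exclude [13, Example 3.4]. In case (II), a Lipschitz Hessian would not suffice in place of $C^3$ smoothness.

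**Example 3.3** Let $F(x)=(x_1,\ -x_1+x_1x_2+|x_2|^3)$. Its second derivatives are Lipschitz, and (2) fails at $0$. We show that $0$ is nevertheless stable. For small $A=(a_{ij})$, put
$$\alpha=\frac{a_{12}}{1-a_{11}},\qquad b=(1+a_{21})\alpha+a_{22},\qquad u=x_1-\alpha x_2,\qquad w=x_2 .$$
The perturbed objectives are $(1-a_{11})u$ and
$$\theta(u,w)=-(1+a_{21}-w)u-bw+\alpha w^2+|w|^3 .$$
For $|w|\le1/2$, the function $\theta$ is strictly decreasing in $u$. Set $w_0=|\alpha|$ and $u_0=b-2\alpha w_0-3w_0^2$. Since $\alpha\ge-w_0$,
$$\theta(u_0,w)-\theta(u_0,w_0)\ge|w|^3-w_0^3-3w_0^2(w-w_0)-w_0(w-w_0)^2 .$$
The right side equals $(w-w_0)^2(w+w_0)$ for $w\ge0$, and $|w|(w^2-w_0|w|+w_0^2)+w_0^3$ for $w<0$. It is positive for $w\ne w_0$. So $(u_0,w_0)$ defines a Lipschitz branch.

Our last result shows that, once the rank condition is dropped, no criterion based on derivatives at $\bar x$ covers all smooth problems with three objectives. An analogous obstruction at order two, for tilt stability in constrained scalar problems, was found by Gfrerer and Mordukhovich [5].

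**Theorem 3.4** *There are $C^\infty$ mappings $F_0,F_1:\mathbb R^2\to\mathbb R^3$ with the same Taylor series at $0$, both having $0$ as a locally strictly efficient point, such that $0$ is stable for $F_1$ and not for $F_0$.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$, and write $x^*$ for the complex conjugate. Put
$$L(u)=\big(\operatorname{Re}u,\ \operatorname{Re}(e^{2\pi i/3}u),\ \operatorname{Re}(e^{4\pi i/3}u)\big).$$
This is a real-linear isomorphism onto $\mathbf 1^\perp$, and its largest component is at least $|u|/2$. Define
$$F_0(x)=L(x^2),\qquad F_1(x)=F_0(x)+\varphi(x)\mathbf 1,\qquad\varphi(x)=e^{-1/|x|}\cos(\arg x-\ln|x|),$$
with $\varphi(0)=0$. The function $\varphi$ is $C^\infty$, and all its derivatives vanish at $0$. Near $0$, the largest component of either mapping is at least $|x|^2/4$. So $0$ is locally strictly efficient for both.

*Instability of $F_0$.* Take $Ax=L(tx^*)$ with $t>0$, and let $z\in\mathbb C$. For $h=re^{i\alpha}$ with $r$ real and nonzero, the equation $(z+h)^2-t(z+h)^*=z^2-tz^*$ is equivalent to
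$$r=te^{-3i\alpha}-2ze^{-i\alpha}. \tag{8}$$
We claim that the right side is real and nonzero for some $\alpha$.

If $2|z|\ne t$, the right side never vanishes. Its imaginary part changes sign under $\alpha\mapsto\alpha+\pi$, and so has a zero. If $2z=te^{i\vartheta}$, choose $\alpha$ with $e^{4i\alpha}=-e^{i\vartheta}$. The right side of (8) is then $2t\cos3\alpha$, and this is nonzero for at least one of $\alpha$ and $\alpha+\pi/2$.

Thus every $z$ has the same perturbed objective values as another point within distance $t+2|z|$. For any fixed $\delta$ and small $t$, no point of size $O(t)$ belongs to $S_\delta(A)$. Condition a) fails.

*Stability of $F_1$.* Fix $\delta$ such that $|\nabla\varphi(x)|\le|x|/30$ on $D_\delta$. Each $A$ has a unique representation $Ax=L(\ell x)+m(x)\mathbf 1$, with real-linear $\ell:\mathbb C\to\mathbb C$ and $m:\mathbb C\to\mathbb R$. We use the equivalent norm $\|A\|=\max\{\|\ell\|,\|m\|\}$.

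Let $A_1,A_2$ be given, with $t=\max_k\|A_k\|>0$ small. Two closed half-planes whose boundaries pass through $0$ have a common ray. So there is a unit vector $e_0$ with $m_1(e_0)\le0$ and $m_2(e_0)\le0$. Choose $\rho\in[100t,100e^{2\pi}t]$ with $\arg e_0-\ln(\rho/2)\in2\pi\mathbb Z$, and put $h=\rho e_0$. For $A\in\{A_1,A_2\}$, define
$$z=-\frac h2+\frac{\ell h}{2h},\qquad z^+=z+h,\qquad P(x)=x^2-\ell x,\qquad\sigma(x)=\varphi(x)-m(x).$$
Then $F_1(x)-Ax=L(P(x))+\sigma(x)\mathbf 1$ and $P(z^+)=P(z)$. With $u=\ell h/h^2$ we have $|u|\le1/100$ and
$$z^+=\tfrac h2(1+u),\qquad z=-\tfrac h2(1-u).$$
The choice of $\rho$ gives $\varphi(z^+)>0>\varphi(z)$. Since $m(h)\le0$, it follows that $\sigma(z^+)>\sigma(z)$.

Let $x\in D_\delta$. Denote by $z'$ a nearest point to $x$ among $z$ and $z^+$, and by $z''$ the other point. Put $D=|x-z''|$, so that $D\ge\rho/2\ge50t$. Since $|z'+z''|\le t$,
$$|P(x)-P(z)|=|P(x)-P(z')|\ge(|x+z'|-t)|x-z'|\ge(D-2t)|x-z'| .$$
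The segment from $x$ to $z'$ lies in $D_\delta$ and within distance $3D$ of $0$. Hence
$$|\sigma(x)-\sigma(z')|\le(D/10+t)|x-z'| .$$
The largest component of $(F_1(x)-Ax)-(F_1(z)-Az)$ is therefore at least
$$\big(\tfrac25D-2t\big)|x-z'|+\sigma(z')-\sigma(z).$$
This is positive unless $x=z$. Thus $z\in S_\delta(A)$.

The points $z_1,z_2$ obtained for $A_1,A_2$ use the same $h$, so $|z_1-z_2|\le\frac12\|A_1-A_2\|$. This proves b). Taking $A_1=A_2=A$ gives $|z|\le100e^{2\pi}\|A\|$, which proves a). Condition c) follows from the Lipschitz continuity of $F_1$. □

**Remark 3.1** The function $\psi(y)=y_1+y_2+y_3+\frac12\|y\|$ is convex and strictly increasing in each variable, and $\psi\circ F_0$ is a positive multiple of $|x|^2$. So $0$ is tilt-stable for $\psi\circ F_0$ but not stable for $F_0$. Hence the smoothness of $\psi$ in Theorem 3.1 cannot be replaced by convexity.

## 4 Conclusions

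For unconstrained $C^3$ problems whose Jacobian has rank $p-1$, the stability of a locally strictly efficient point is decided by the pointbased conditions (C1) and (C2). In this setting, stability under linear perturbations already gives a Lipschitz branch for every $C^3$ family. The weighted sum theorem of [13] extends to admissible scalarizations. The extension is an equivalence for unconstrained problems with two $C^3$ objectives, or with $C^2$ objectives having positive semidefinite Hessians. For general smooth problems with three objectives, no criterion in terms of the Taylor series exists.

We have not obtained necessary and sufficient conditions for nonsmooth objectives, or for constraints without strict complementarity. These are natural subjects for further work.
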